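# The exact parameter range of a modified RMIL-type conjugate gradient algorithm for monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Wang proved that their modified RMIL (MRMIL) projection algorithm solves continuous monotone equations when its parameter satisfies $\mu>1$. This paper determines how far that theorem extends. Throughout, the mapping is continuous and monotone on $\mathbb R^n$, it has a zero in the closed convex feasible set, the starting point is feasible, and the relaxation factor $\gamma$ lies in $(0,2)$. There are four results. (1) For $n\ge3$ and every feasible set other than $\mathbb R^n$ with non-empty interior, the algorithm solves all such problems if and only if $4\mu(\mu+1)\ge\min\{1,27\gamma^2/(4-\gamma)^3\}$. (2) The exact thresholds are also found without constraints and in dimensions one and two. (3) Below the threshold, the line search breaks down on an open set of starting points for the gradient of a smooth strongly convex function. (4) For any non-negative conjugate parameter that produces descent directions, the trust region constant may be replaced by a non-decreasing sequence $M_k\ge1$ if and only if $\sum M_k^{-2}=\infty$. If negative parameters are admitted, no unbounded sequence is allowed.

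**Keywords:** monotone equations; conjugate gradient method; hyperplane projection; global convergence; sharp threshold

---

## 1. Introduction

### 1.1. Background

We study the constrained system

$$F(x)=0,\qquad x\in C, \tag{1.1}$$

where $C\subseteq\mathbb R^n$ is closed and convex, under the hypotheses of Xia and Wang [1].

**Assumption S:**

(S1) The set $C_*$ of solutions of (1.1) is not empty.

(S2) $F:\mathbb R^n\to\mathbb R^n$ is continuous, and $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

Write $F_k=F(x_k)$. A conjugate gradient projection method searches along

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.2}$$

and then takes the hyperplane projection step of Solodov and Svaiter [2], with a relaxation factor $\gamma\in(0,2)$. Convergence is usually derived from the sufficient descent and trust region properties

$$F_k^Td_k\le-P_1\|F_k\|^2,\qquad \|d_k\|\le P_2\|F_k\|, \tag{1.3}$$

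where $P_1,P_2>0$. Li and Li [3] introduced the line search used below. Ou and Li [4] and Gonçalves and Menezes [5] developed general frameworks from conditions of the type (1.3), and Jin et al. [6] combined such a framework with Anderson acceleration. Recently, Hamiss et al. [7] used sufficient descent and bounded directions to treat a spectral method without Lipschitz continuity.

For unconstrained minimization, more is known about which conditions are needed. Gilbert and Nocedal [8] obtained convergence of the Polak–Ribière method by keeping its parameter non-negative. Dai et al. [9] showed that, for Lipschitz gradients and strong Wolfe steps, plain descent and $\sum\|d_k\|^{-2}=\infty$ suffice. The latter is the closest precedent we know for Theorem 1 below. Its proof relies on an objective function, a curvature condition and a Lipschitz constant, none of which is available for (1.1).

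### 1.2. The conjugate parameter and its admissible range

Starting from the RMIL formula [10] and its truncation [11], Xia and Wang [1] proposed

$$\beta_k^{\rm MRMIL}=\frac{\min\{|F_k^T(F_k-F_{k-1})|,\ \|F_k\|^2\}}{\mu(\|F_k\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2} \tag{1.4}$$

and proved convergence for $\mu>1$. For any $\mu>0$, the arithmetic–geometric mean inequality shows that (1.4) satisfies

$$\beta_k\ge0,\qquad \beta_k\|d_{k-1}\|\le q\|F_k\|, \tag{1.5}$$

with $q=1/\big(2\sqrt{\mu(\mu+1)}\big)$. The Cauchy–Schwarz inequality then gives (1.3) when $q<1$, that is, when $\mu>(\sqrt2-1)/2$. This much is routine. It also makes no real use of the sign of $\beta_k$, although [1] presents non-negativity as a source of stability.

We show that the sign does matter. Put

$$j=\min\{n,2\}\ \text{ if } C=\mathbb R^n,\qquad j=\min\{n,3\}\ \text{ otherwise}.$$

For $0<\gamma\le1$ define

$$s_1(\gamma)=0,\qquad s_2(\gamma)=\frac{\gamma}{2-\gamma},\qquad s_3(\gamma)=\gamma\Big(\frac{3}{4-\gamma}\Big)^{3/2},$$

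and let $s_1=s_2=s_3=1$ for $1<\gamma<2$.

Call the algorithm *globally convergent on $C$* if, for every $F$ satisfying Assumption S and every $x_0\in C$, all line searches terminate and the iterates reach or converge to a solution. Theorems 2 and 3 together give our main result.

> **Main result.** Let $C$ be closed and convex with non-empty interior, and let $\mu>0$ and $0<\gamma<2$. For any values of the line search constants, the MRMIL algorithm is globally convergent on $C$ if and only if
> $$\mu\ \ge\ \mu_*:=\frac{\sqrt{1+s_j(\gamma)^2}-1}{2}. \tag{1.6}$$

Condition (1.6) is equivalent to $q\,s_j(\gamma)\le1$. For $\gamma<1$ and $n\ge3$, the presence of a constraint raises the threshold, but the shape of the constraint is irrelevant. Table 1 lists some values.

**Table 1.** The threshold $\mu_*$, rounded to four decimals.

| | $\gamma=1/4$ | $\gamma=1/2$ | $\gamma=3/4$ | $1\le\gamma<2$ |
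|---|---|---|---|---|
| $j=2$ | 0.0051 | 0.0270 | 0.0831 | 0.2071 |
| $j=3$ | 0.0079 | 0.0379 | 0.1005 | 0.2071 |

At $\mu=\mu_*>0$, no constant $P_1$ works for all problems. We therefore prove a convergence theorem for non-negative parameters that needs only $F_k^Td_k<0$ (Theorem 1). It also allows $P_2$ to grow like $\sqrt k$. Theorems 4 and 5 show that its growth condition is exact and that its sign condition cannot be dropped.

## 2. Search direction properties and algorithm framework

First, we state the algorithm for a general conjugate parameter, with stopping tolerance zero. The choice (1.4) gives the MRMIL algorithm.

---

**Algorithm 1**

1. Choose $x_0\in C$, $\sigma>0$, $\xi>0$, $\rho\in(0,1)$ and $\gamma\in(0,2)$. Set $k:=0$.
2. If $F_k=0$, stop. Otherwise compute $d_k$ by (1.2).
3. Let $t_k$ be the first of the numbers $t=\xi,\xi\rho,\xi\rho^2,\dots$ for which
$$-F(x_k+td_k)^Td_k\ge\sigma t\,\|F(x_k+td_k)\|\,\|d_k\|^2, \tag{2.1}$$
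and put $w_k=x_k+t_kd_k$.
4. With $P_C$ the Euclidean projection onto $C$, set
$$x_{k+1}=P_C\Big[x_k-\gamma\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}F(w_k)\Big].$$
5. Set $k:=k+1$ and return to step 2.

---

A trial point at which $F$ vanishes is returned as a solution if it lies in $C$, and is rejected otherwise. This convention prevents division by zero and is never invoked in our counterexamples.

Next, for $d_k\ne0$ we introduce

$$g_k=\frac{F_k}{\|F_k\|},\quad u_k=-\frac{d_k}{\|d_k\|},\quad h_k=\frac{F(w_k)}{\|F(w_k)\|},\quad \ell_k=t_k\|d_k\|,\quad a_k=\ell_k\,h_k^Tu_k.$$

In this notation,

$$w_k=x_k-\ell_ku_k,\qquad h_k^Tu_k\ge\sigma\ell_k,\qquad a_k\ge\sigma\ell_k^2,\qquad x_{k+1}=P_C[x_k-\gamma a_kh_k]. \tag{2.2}$$

Lastly, we show that for $\gamma\le1$ monotonicity keeps the new residual away from the old direction. The bound is one-sided, so only a non-negative $\beta_{k+1}$ benefits from it. The product of cosines in the proof is related to the cardioid that describes compositions of two firmly nonexpansive maps [12].

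**Lemma 1.** *Let Assumption S hold and $0<\gamma\le1$. If $F_k^Td_k<0$ and iteration $k$ produces $x_{k+1}$ with $F_{k+1}\ne0$, then*

$$F_{k+1}^Td_k<s_j(\gamma)\,\|F_{k+1}\|\,\|d_k\|.$$

*Proof.* Write $u=u_k$, $h=h_k$ and $c=h^Tu\in(0,1]$, and put

$$b=-g_{k+1},\qquad p=\frac{x_k-x_{k+1}}{\ell_k},\qquad N=\gamma ch-p.$$

Let $\Theta\in[0,\pi]$ be the angle between $b$ and $u$. We must show that $\cos\Theta<s_j(\gamma)$.

The variational inequality for $P_C$ reads

$$N^T(x_{k+1}-z)\le0\qquad(z\in C). \tag{2.3}$$

Taking $z=x_k$ gives

$$N^Tp\ge0,\qquad \|p\|^2\le\gamma c\,h^Tp,\qquad \|p\|\le\gamma c. \tag{2.4}$$

Since $x_{k+1}-w_k=\ell_k(u-p)$, monotonicity yields

$$F_{k+1}^T(u-p)\ge\|F(w_k)\|\,h^T(u-p)\ge\|F(w_k)\|(1-\gamma)c. \tag{2.5}$$

Suppose first that $\gamma=1$. If $\Theta=0$, then (2.5) gives $u^Tp\ge1$, so $p=u$ by (2.4). Hence $x_{k+1}=w_k$ and $u=b=-h$, contradicting $c>0$. Thus $\Theta>0$. This is the claim for $n\ge2$, and it forces $\Theta=\pi$ for $n=1$.

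Now let $\gamma<1$. Then (2.5) gives

$$\cos\Theta<b^Tp. \tag{2.6}$$

If $n=1$, then $p=tu$ with $0\le t\le\gamma$, and (2.6) gives $\cos\Theta<0$. For $n\ge2$ we may assume $\Theta<\pi/2$. Then $b^Tp>0$, so $p\ne0$ and $h^Tp>0$.

We use the following fact. Let $v_0=u,v_1,\dots,v_j=b$ be unit vectors whose consecutive angles are acute. These angles add up to at least $\Theta$, and $\log\cos$ is concave and decreasing on $[0,\pi/2)$. Therefore

$$\prod_{i=1}^{j}v_{i-1}^Tv_i\le\cos^j(\Theta/j). \tag{2.7}$$

Case 1 ($j=3$): With $\hat p=p/\|p\|$, inequalities (2.4) and (2.7) give

$$b^Tp\le\gamma\,(u^Th)(h^T\hat p)(\hat p^Tb)\le\gamma\cos^3(\Theta/3).$$

Case 2 ($j=2$): We claim that $b^TN\ge0$. If $C=\mathbb R^n$, then $N=0$. Otherwise $n=2$. Suppose that $b^TN<0$, take $x_*\in C_*$, and put $v=x_{k+1}-x_*$. Monotonicity gives $b^Tv\le0$, and (2.3) gives $N^Tv\le0$. Moreover,

$$h^Tv=\ell_kh^T(u-p)+h^T(w_k-x_*)>0,$$

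so $p^Tv=\gamma c\,h^Tv-N^Tv>0$.

Thus the non-zero vectors $b,v,N$ lie in the half-plane $\{y:p^Ty\ge0\}$ and have pairwise angles of at least $\pi/2$. Two of them must then lie on its boundary line. This is impossible, because $p^Tb>0$ and $p^Tv>0$. The claim follows, and with (2.7) it gives

$$b^Tp\le\gamma\,(u^Th)(h^Tb)\le\gamma\cos^2(\Theta/2).$$

In view of (2.6), it remains to check that for $j\in\{2,3\}$, $0<\gamma\le1$ and $0\le\Theta<\pi/2$,

$$\cos\Theta<\gamma\cos^j(\Theta/j)\iff\cos\Theta<s_j(\gamma). \tag{2.8}$$

For $j=2$, use $2\cos^2(\Theta/2)=1+\cos\Theta$. For $j=3$, put $\chi=\cos(\Theta/3)$, so that $\cos\Theta=4\chi^3-3\chi$. The left inequality says that $\chi<\sqrt{3/(4-\gamma)}$. The polynomial $4\chi^3-3\chi$ increases on $[\sqrt3/2,1]$ and equals $s_3(\gamma)$ at $\sqrt{3/(4-\gamma)}$. $\square$

## 3. Convergence analysis

Assumption S is in force throughout this section. The first two lemmas are standard [2, 3], and we include their short proofs.

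**Lemma 2.** *The line search terminates if $F_k^Td_k<0$. It does not terminate if $F_k^Td_k>0$.*

*Proof.* In the first case, as $t\to0$, the left side of (2.1) has a positive limit and the right side tends to zero. In the second case, monotonicity gives $F(x_k+td_k)^Td_k\ge F_k^Td_k>0$ for all $t>0$. $\square$

**Lemma 3.** *In an infinite run with all $d_k\ne0$, the following hold:*

(1) *$\|x_k-x_*\|$ is non-increasing for every $x_*\in C_*$.*

(2) *$\sum a_k^2<\infty$ and $\ell_k\to0$.*

(3) *$\|x_{k+1}-x_k\|\le2a_k$.*

*Proof.* Monotonicity gives $h_k^T(w_k-x_*)\ge0$, so $h_k^T(x_k-x_*)\ge a_k$. Since $P_C$ is nonexpansive,

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\gamma(2-\gamma)a_k^2.$$

Together with (2.2), this proves (1) and (2). Statement (3) follows from $x_k\in C$ and $\gamma<2$. $\square$

**Theorem 1.** *Let $1\le M_0\le M_1\le\cdots$ satisfy $\sum M_k^{-2}=\infty$. Every infinite run of Algorithm 1 in which*

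$$\beta_k\ge0,\qquad F_k^Td_k<0,\qquad \|d_k\|\le M_k\|F_k\|$$

*for all $k$ converges to a solution of (1.1).*

*Proof.* Case 1 ($\liminf\|F_k\|=0$): The bounded sequence $\{x_k\}$ has a cluster point in $C_*$. By Lemma 3(1), it converges to that point.

Case 2 ($\|F_k\|\ge r>0$ for all $k$): We derive a contradiction. Since $F$ is uniformly continuous on bounded sets, there is $\delta>0$ such that

$$\|x_k-x_i\|\le2\delta\quad\Longrightarrow\quad\|g_k-g_i\|\le\tfrac1{10}. \tag{3.1}$$

First, we show that $g_k^Tu_k\to0$. By Lemma 3, (3.1) and $g_{k-1}^Tu_{k-1}>0$, we have $g_k^Tu_{k-1}\ge-1/2$ for large $k$. With $b=\beta_k\|d_{k-1}\|\ge0$, this gives

$$\|d_k\|^2\ge\|F_k\|^2-b\|F_k\|+b^2\ge\tfrac34r^2.$$

Hence $t_k\to0$. For large $k$, the trial point $\tilde w_k=x_k-\rho^{-1}\ell_ku_k$ was therefore rejected, so

$$F(\tilde w_k)^Tu_k\le\sigma\rho^{-1}\ell_k\|F(\tilde w_k)\|\to0.$$

Since $\|F(\tilde w_k)-F_k\|\to0$ and $F_k^Tu_k>0$, it follows that $g_k^Tu_k\to0$. Fix $k_0$ such that $g_k^Tu_k\le1/10$ for $k\ge k_0$.

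Next, we cut the indices into blocks. Let $k_{m+1}$ be the least index with $\sum_{k_m<k\le k_{m+1}}M_k^{-1}\ge1$. It exists because $\sum M_k^{-1}=\infty$, and this block sum is at most $2$. We claim that

$$\sum_{k_m\le k<k_{m+1}}a_k\ge\delta. \tag{3.2}$$

Suppose not, and put $i=k_m$. By Lemma 3(3) and (3.1),

$$g_i^Tg_k\ge\tfrac9{10},\qquad |g_i^Tu_k|\le\tfrac15\qquad(i\le k\le k_{m+1}).$$

Recursion (1.2) reads $u_k=A_kg_k+B_ku_{k-1}$, where $A_k=\|F_k\|/\|d_k\|\ge M_k^{-1}$. Because $\beta_k\ge0$, we have $B_k=\|u_k-A_kg_k\|$, and so $|B_k-1|\le A_k$. Therefore, for $i<k\le k_{m+1}$,

$$g_i^Tu_k-g_i^Tu_{k-1}=A_kg_i^Tg_k+(B_k-1)g_i^Tu_{k-1}\ge\frac{7}{10M_k}.$$

Summing over the block gives $2/5\ge7/10$. This contradiction proves (3.2).

Lastly, put $L_m=k_{m+1}-k_m$. By (3.2) and the Cauchy–Schwarz inequality,

$$\delta^2\sum_mL_m^{-1}\le\sum_ka_k^2<\infty.$$

Since $M_k$ is non-decreasing, $L_m/M_{k_{m+1}}\le2$, and consequently

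$$\sum_{k_{m+1}<k\le k_{m+2}}M_k^{-2}\le\frac{2}{M_{k_{m+1}}}\le\frac4{L_m}.$$

Thus $\sum M_k^{-2}<\infty$, contrary to the hypothesis. $\square$

**Theorem 2.** *If the conjugate parameter satisfies (1.5) with $q\,s_j(\gamma)\le1$, then Algorithm 1 is globally convergent on $C$. In particular, this holds for the MRMIL algorithm whenever $\mu>0$ and $\mu\ge\mu_*$.*

*Proof.* We always have $\|d_k\|\le(1+q)\|F_k\|$.

Case 1 ($\gamma\le1$): We prove $F_k^Td_k<0$ by induction. This is clear if $k=0$ or $\beta_k=0$. Otherwise, Lemma 1 gives

$$F_k^Td_k<-\|F_k\|^2+\beta_ks_j(\gamma)\|F_k\|\|d_{k-1}\|\le(q\,s_j(\gamma)-1)\|F_k\|^2\le0.$$

Lemma 2 and Theorem 1, with $M_k=1+q$, now apply.

Case 2 ($\gamma>1$): Here $q\le1$, so $\|d_k+F_k\|\le\|F_k\|$, that is, $2F_k^Td_k\le-\|d_k\|^2$. Hence $F_k^Td_k<0$ unless $d_k=0$.

If $d_k=0$, then (2.1) holds at once, $x_{k+1}=x_k$, and $d_{k+1}=-F_{k+1}\ne0$. Deleting these idle iterations leaves a run of Algorithm 1 in which the corresponding parameters are zero. Lemma 2 and Theorem 1 apply to that run. $\square$

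**Remark 1.** If negative parameters with $|\beta_k|\|d_{k-1}\|\le q\|F_k\|$ are allowed, no $q>1$ is admissible for any $\gamma$. Take $F(x)=x$, $C=\mathbb R^n$ and $\|x_0\|>2/\sigma$. Since $\ell_0\le1/\sigma$, the point $x_1$ is a positive multiple of $x_0$. The choice $\beta_1=-q\|F_1\|/\|d_0\|$ then gives $d_1=(q-1)F_1$.

## 4. Counterexamples

This section shows that Theorems 2 and 1 are sharp, in that order. The constants $\sigma,\xi,\rho,\gamma$ are arbitrary and fixed.

### 4.1. General setups

Call $F$ *regular* if it is Lipschitz continuous and is the gradient of a $C^\infty$ strongly convex function on $\mathbb R^n$ whose minimizer lies in $C$. Such an $F$ satisfies Assumption S.

The next lemma turns a configuration of four points into a regular problem. It uses the classical interpolation of convex data by a maximum of affine functions; see [13, Section 24].

**Lemma 4.** *Let $\bar x\in\mathbb R^n$, $\lambda>0$ and $D=(C-\bar x)/\lambda$. Let $u,h,g$ be unit vectors, let $y=P_D[-\gamma(h^Tu)h]$, and let $z\in D$. Suppose that*

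$$h^Tu>\sigma\lambda,\qquad g^Tu<0,\qquad u^Ty<0,\qquad g^T(y+u)>0, \tag{4.1}$$

$$u^Tz<0,\qquad h^T(z+u)<0,\qquad g^T(z-y)<0. \tag{4.2}$$

*Then, for each $\mu>0$, there is a regular $F$ for which the MRMIL algorithm started at $x_0=\bar x$ gives $F_1\ne0$ and*

$$F_1^Td_1=\big(q\,|g^Tu|-1\big)\|F_1\|^2,\qquad q=\frac1{2\sqrt{\mu(\mu+1)}}.$$

*Moreover, $F_1^Td_1$ depends continuously on $x_0$ near $\bar x$.*

*Proof.* Put $\Lambda=\sqrt{(\mu+1)/\mu}$ and, for $\eta>0$, prescribe the following data.

| Point $X_i$ | $0$ | $y$ | $-u$ | $z$ |
|---|---|---|---|---|
| Value $f_i$ | $\eta$ | $\eta$ | $\eta^3$ | $0$ |
| Gradient $G_i$ | $u$ | $\Lambda g$ | $\eta^2h$ | $0$ |

We check that, for small $\eta$,

$$f_l>f_i+G_i^T(X_l-X_i)\qquad(l\ne i). \tag{4.3}$$

- For $X_i=0$ and $X_i=y$, each product $G_i^T(X_l-X_i)$ is negative and independent of $\eta$, while all values tend to zero. Here we use (4.1), (4.2), and their consequence $g^Ty>0$.
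- For $X_i=-u$, the required inequalities are $\eta>\eta^3+O(\eta^2)$ and $0>\eta^3+\eta^2h^T(z+u)$.
- For $X_i=z$, they say that the other three values are positive.

Fix such an $\eta$. For small $\delta>0$, (4.3) shows that only the $i$th term of

$$\phi(x)=\max_i\big\{f_i+G_i^T(x-X_i)+\delta\|x-X_i\|^2\big\}$$

is active near $X_i$. The function $\phi$ is $\delta\|x\|^2$ plus a maximum of four affine functions. Convolve it with a smooth, even probability density of sufficiently small support. The result $f$ is $C^\infty$ and strongly convex, has a bounded Hessian, and satisfies $\nabla f(X_i)=G_i$.

Define $F(x)=(\lambda/\xi)\nabla f((x-\bar x)/\lambda)$. It vanishes at $\bar x+\lambda z\in C$, so it is regular.

The first trial point is $\bar x-\lambda u$. It satisfies (2.1) strictly, because $h^Tu>\sigma\lambda$. Hence

$$d_0=-(\lambda/\xi)u,\qquad x_1=\bar x+\lambda y,\qquad F_1=(\lambda/\xi)\Lambda g.$$

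Since $F_1^TF_0<0$, the minimum in (1.4) equals $\|F_1\|^2$. Therefore

$$\beta_1=\frac{\Lambda^2}{\mu\Lambda^2+\mu+1}=\frac1{2\mu}=q\Lambda,$$

which gives the formula for $F_1^Td_1$. The step $t_0=\xi$ is still accepted for $x_0$ near $\bar x$, and continuity follows. $\square$

### 4.2. Examples below the threshold

**Theorem 3.** *Let $C$ have non-empty interior and let $0<\mu<\mu_*$. There are a regular $F$ and a non-empty open subset of $C$ such that, from every starting point in this subset, the MRMIL algorithm produces $F_1^Td_1>0$. Its second line search then never terminates.*

*Proof.* We show that for every $c_0\in(0,s_j(\gamma))$ the hypotheses of Lemma 4 can be met with $\bar x\in C$ and $|g^Tu|>c_0$. Since $\mu<\mu_*$, we may take $c_0=1/q$. The theorem then follows from Lemmas 4 and 2, because every neighborhood of $\bar x$ meets the interior of $C$.

Case 1 ($j=1$): Since $s_1(\gamma)>0$, we have $\gamma>1$. Take $\bar x$ in the interior of $C$ and $\lambda$ small. Then

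$$u=h=1,\qquad g=-1,\qquad y=-\gamma,\qquad z=-(1+\gamma)/2$$

satisfy (4.1) and (4.2).

For $j\ge2$, choose $\Theta\in(0,\pi/2)$ with $c_0<\cos\Theta<s_j(\gamma)$, and put $\alpha=\Theta/j$. Applying (2.8) with $\min\{\gamma,1\}$ in place of $\gamma$ gives

$$\gamma\cos^j\alpha-\cos\Theta>0. \tag{4.4}$$

In orthonormal coordinates, let $E(t)=(\cos t,\sin t,0,\dots,0)$ and set

$$u=E(0),\qquad h=E(\alpha),\qquad g=-E(\Theta).$$

Thus $g^Tu=-\cos\Theta<-c_0$.

Case 2 ($j=2$): Put $y=-\gamma\cos\alpha\,E(\alpha)$. Then $u^Ty<0$, and $g^T(y+u)$ is the left side of (4.4).

The vector $E(\pi/2+3\alpha/2)$ has inner products $-\sin(3\alpha/2)$, $-\sin(\alpha/2)$ and $-\sin(\alpha/2)$ with $u$, $h$ and $g$, respectively. A large positive multiple $z$ of it therefore satisfies (4.2). Take $\bar x$ in the interior of $C$, and take $\lambda$ so small that $y,z\in D$ and $\sigma\lambda<\cos\alpha$.

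Case 3 ($j=3$): Here $n\ge3$ and $C\ne\mathbb R^n$. Take an interior point of $C$ and a boundary point $\bar x$ nearest to it. Then $C$ contains a ball with $\bar x$ on its sphere, and the tangent hyperplane of this ball at $\bar x$ supports $C$.

Choose the coordinates so that the outer normal at $\bar x$ is $N=E(2\alpha+\pi/2)$, and put $H=\{x:N^Tx\le0\}$. Then $D\subseteq H$, and $D$ contains balls that exhaust the interior of $H$ as $\lambda\to0$. Consequently, for each fixed $x$,

$$\|P_D[x]-P_H[x]\|^2\le\operatorname{dist}(x,D)^2-\operatorname{dist}(x,H)^2\to0. \tag{4.5}$$

Work first with $H$ in place of $D$. The point $-\gamma\cos\alpha\,E(\alpha)$ lies outside $H$, and its projection is

$$y=-\gamma\cos^2\alpha\,E(2\alpha).$$

Again $u^Ty<0$, and $g^T(y+u)$ is the left side of (4.4).

To make room for a feasible solution, let $\nu$ be the third coordinate vector. Perturb $u,h,g$ to unit vectors with positive $\nu$-components, and recompute $y=P_H[-\gamma(h^Tu)h]$. For a small perturbation, the strict inequalities

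$$h^Tu>0,\qquad g^Tu<-c_0,\qquad u^Ty<0,\qquad g^T(y+u)>0$$

persist. For large $Z$, the point $z=-N-Z\nu$ satisfies (4.2), and it lies in the interior of $H$.

Finally, take $\lambda$ small. Then $z\in D$, and (4.5) shows that (4.1) and (4.2) hold for $D$. $\square$

**Remark 2.** The construction shows that the constants $s_2$ and $s_3$ in Lemma 1 are best possible. For $\mu=\mu_*>0$, letting $c_0\uparrow s_j(\gamma)$ makes $F_1^Td_1/\|F_1\|^2$ arbitrarily close to zero. Thus (1.3) holds with no problem-independent $P_1$ at the threshold.

**Remark 3.** The failure in Theorem 3 concerns the algorithm as stated. If one adds the safeguard of resetting $\beta_k$ to zero whenever $F_k^Td_k\ge0$, then Theorem 1 gives global convergence for every $\mu>0$.

### 4.3. Examples with a growing trust region

In this subsection $C=\mathbb R^2$ and $1\le M_0\le M_1\le\cdots$. The first example shows that the series condition of Theorem 1 is necessary, even for a linear mapping and with sufficient descent.

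**Theorem 4.** *Suppose that $\sum M_k^{-2}<\infty$, and let $F$ be the rotation of the plane through $\pi/2$. For every $x_0$ of sufficiently large norm, Algorithm 1 has an infinite run with*

$$\beta_k\ge0,\qquad F_k^Td_k\le-\|F_k\|^2,\qquad \|d_k\|\le M_k\|F_k\|,\qquad \|F_k\|\ge\tfrac12\|F_0\|.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $F(x)=\mathrm ix$, and put $R_k=|x_k|=\|F_k\|$. For $k\ge1$, choose $\beta_k\ge0$ with $\|d_k\|=M_kR_k$. This is possible by the intermediate value theorem.

Put $\kappa_0=\gamma\rho^2/20$, and choose $K$ such that $T:=\sum_{k>K}M_k^{-2}\le\kappa_0^2/320$. Let $R_0$ be so large that

$$\sigma R_0\ge20,\qquad \xi\sigma R_0\ge2,\qquad \frac K{\sigma^2}+\frac{8R_0}{\sigma\kappa_0}\le\frac{R_0^2}2,$$

and put $\kappa=\kappa_0/(\sigma R_0)<1$. We prove by induction that

$$\frac{R_0}2\le R_k\le R_0,\qquad u_k=-\frac{x_k}{R_k}\,\mathrm e^{-\mathrm i\varepsilon_k}\ \text{ with }0<\varepsilon_k\le\frac\pi2. \tag{4.6}$$

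This holds for $k=0$ with $\varepsilon_0=\pi/2$. Assume it up to index $k$, and rotate the coordinates so that $x_k=R_k$.

First, consider the line search. A trial point at distance $\ell$ is $w=R_k+\ell\mathrm e^{-\mathrm i\varepsilon_k}$, and $R_k\le|w|\le R_k+\ell$. Test (2.1) reads

$$\sigma\ell|w|\le R_k\sin\varepsilon_k.$$

It fails for $\ell>(\sin\varepsilon_k)/\sigma$ and holds for $\ell\le(\sin\varepsilon_k)/(2\sigma)$. The first trial distance is at least $\xi R_k\ge1/\sigma$, so $\ell_k\ge\rho\varepsilon_k/(\pi\sigma)$. Since $\sigma\ell_k^2\le a_k\le\ell_k\sin\varepsilon_k$, we obtain

$$\frac{\rho^2\varepsilon_k^2}{10\sigma}\le a_k\le\frac{\min\{1,\varepsilon_k^2\}}{\sigma}. \tag{4.7}$$

Next, consider the projection. Write $w_k=|w_k|\mathrm e^{-\mathrm i\psi}$ with $0<\psi<\pi/2$. Then $h_k=\mathrm i\mathrm e^{-\mathrm i\psi}$ and $a_k=R_k\sin\psi$, so $\sin\psi\le1/10$. Hence

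$$x_{k+1}=R_k\big(1-\gamma\sin^2\psi-\mathrm i\gamma\sin\psi\cos\psi\big),\qquad R_{k+1}^2=R_k^2-\gamma(2-\gamma)a_k^2.$$

Thus $x_{k+1}=R_{k+1}\mathrm e^{-\mathrm i\alpha}$ for an acute angle $\alpha$ with $\sin\alpha\ge\gamma a_k/(2R_0)$ and $\tan\alpha\le3a_k/R_k$. By (4.7),

$$\kappa\varepsilon_k^2\le\alpha\le\tfrac3{10}\varepsilon_k^2<\varepsilon_k.$$

Now consider the new direction. With $\varepsilon'=\varepsilon_k-\alpha>0$, we have

$$u_k=-\frac{x_{k+1}}{R_{k+1}}\mathrm e^{-\mathrm i\varepsilon'},\qquad g_{k+1}=-\frac{x_{k+1}}{R_{k+1}}\mathrm e^{-\mathrm i\pi/2}.$$

So $g_{k+1}^Tu_k>0$, which gives $F_{k+1}^Td_{k+1}\le-\|F_{k+1}\|^2$. Also, $u_{k+1}=g_{k+1}/M_{k+1}+Bu_k$ with $B\ge0$. Therefore $u_{k+1}$ has the form required in (4.6), with

$$\varepsilon_{k+1}=\varepsilon'+\tau\le\pi/2,\qquad \tau>0,\qquad \sin\tau\le1/M_{k+1}.$$

In particular, $\tau\le2/M_{k+1}$. Using $\varepsilon'^3\le\varepsilon_k^2(\varepsilon_k-\alpha)$ and $3\varepsilon'+\tau<5$, we find

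$$\varepsilon_{k+1}^3\le\varepsilon_k^3-\kappa\varepsilon_k^4+3\varepsilon_k^2\tau+5\tau^2\le\varepsilon_k^3-\frac\kappa2\varepsilon_k^4+\frac{40}{\kappa M_{k+1}^2}.$$

Lastly, the same inequality holds at all earlier indices. Summing it and using $(\pi/2)^3<4$ gives $\sum_{K\le l\le k}\varepsilon_l^4\le8/\kappa+80T/\kappa^2$. By (4.7),

$$R_0^2-R_{k+1}^2\le\sum_{l\le k}a_l^2\le\frac K{\sigma^2}+\frac{8R_0}{\sigma\kappa_0}+\frac{80T}{\kappa_0^2}R_0^2\le\frac34R_0^2.$$

This completes the induction. $\square$

The second example shows that, without the sign condition, arbitrarily slow growth can destroy convergence.

**Theorem 5.** *Suppose that $M_k\to\infty$. There is a convex $C^1$ function on $\mathbb R^2$ with a minimizer such that, for its gradient $F$, Algorithm 1 has an infinite run with*

$$\beta_k<0,\qquad F_k^Td_k\le-\tfrac13\|F_k\|^2,\qquad \|d_k\|\le M_k\|F_k\|,\qquad \|F_k\|=1\qquad(k\ge1).$$

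*Proof.* We define a trajectory inside the wedge $W=\{(v,y):2|y|\le v\}$, and then build $F$ around it.

Start with $v_0=1$, $z_0=2$ and $b_0=1$. For $k\ge1$, put

$$z_k=\begin{cases}2,&v_k>1/2,\\ \max\{z_{k-1}/2,\ 1/M_k\},&v_k\le1/2,\end{cases}\qquad b_k=\frac1{z_k+z_{k-1}}.$$

For $k\ge0$, set $x_k=(v_k,0)$ and $d_k=-b_k(z_k,(-1)^k)$. Let $t_k$ be the largest $t=\xi\rho^m$ such that

$$x_k+td_k\in W,\qquad b_kz_k\ge\sigma t\|d_k\|^2, \tag{4.8}$$

and put $w_k=x_k+t_kd_k$ and $v_{k+1}=v_k-\gamma t_kb_kz_k$.

The first condition in (4.8) says that $tb_k(2+z_k)\le v_k$. Since $z_k\le2$ and $\gamma<2$, it gives $0<v_{k+1}<v_k$. While $v_k>1/2$, the decrement is bounded below, so eventually $v_k\le1/2$. It follows that $z_k$ is non-increasing and tends to zero, with $z_k\ge z_{k-1}/2$ and $z_k\ge1/M_k$. Hence, for $k\ge1$,

$$d_k=-(1,0)-\frac{b_k}{b_{k-1}}d_{k-1},\qquad b_kz_k\ge\frac13,\qquad \|d_k\|\le\frac{1+z_k}{2z_k}\le M_k. \tag{4.9}$$

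Only finitely many trial points $x_k+\xi\rho^md_k$ lie outside $W$. We can therefore choose a point $X_k\notin W$ on the $k$th ray, so close to the exit from $W$ that:

- every trial point outside $W$ lies at or beyond $X_k$;
- the first coordinate of $X_k$ is positive;
- $v+y\le7/8$ on $[x_k,X_k]$ if $v_k\le1/2$.

For the finitely many $k$ with $v_k>1/2$, the quantity $v+y$ decreases strictly along the ray. Hence there is $\eta\in(0,1/8]$ such that $v+y\le1-\eta$ at all $x_k$ with $k\ge1$, and on all segments $[w_k,X_k]$ with $k\ge0$.

Let $\delta_k>0$ be the value of $2|y|-v$ at $X_k$, and define

$$\varphi(t)=\sup_k\ z_k\min\{1,t_+/\delta_k\},\qquad t_+=\max\{t,0\}.$$

This function is non-decreasing, vanishes for $t\le0$, and satisfies $\varphi(\delta_k)\ge z_k$. Since $z_k\to0$, it is a uniform limit of finite maxima and so is continuous. Set

$$\begin{aligned}F(v,y)={}&\min\{1,1+v\}\,(1,0)+\eta^{-1}(v+y-1+\eta)_+\,(1,1)\\&+\varphi(2y-v)\,(-1,2)+\varphi(-2y-v)\,(-1,-2).\end{aligned}$$

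Each term has the form $\omega(a^Tx)a$ with $\omega$ continuous and non-decreasing. Thus $F$ is the gradient of a convex $C^1$ function. For $-1\le v\le0$ we have $F(v,0)=(1+v-2\varphi(-v),0)$, so $F$ has a zero by the intermediate value theorem.

It remains to check that the trajectory is a run of Algorithm 1. We have $F(x_0)=(2,1)=-d_0$. Also, $F=(1,0)$ at each $x_k$ with $k\ge1$, and on $W\cap[w_k,X_k]$ for every $k$. At trial points in the latter set, (2.1) is the second condition in (4.8). Moreover,

$$F(X_k)^Td_k=b_k\big((z_k+2)\varphi(\delta_k)-z_k\big)>0,$$

so by monotonicity all trial points outside $W$ are rejected.

The line search therefore selects $t_k$, and the projection step gives $(v_{k+1},0)$. The stated properties follow from (4.9), with $\beta_k=-b_k/b_{k-1}$. $\square$

## 5. Conclusions

Under Assumption S, with a feasible starting point and a feasible set with non-empty interior, the condition $\mu>1$ of Xia and Wang can be replaced by $\mu\ge\mu_*$ (with $\mu>0$), and by nothing weaker. The threshold is the same for continuous monotone mappings as for gradients of smooth strongly convex functions. It depends only on the relaxation factor, on $\min\{n,3\}$, and on whether a constraint is present.

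The results also measure what the non-negativity of the conjugate parameter contributes. For $\gamma<1$, it allows the memory term to be longer than the residual. For every $\gamma\in(0,2)$, it allows descent directions to grow at any non-decreasing rate $M_k$ with $\sum M_k^{-2}=\infty$. Both statements fail for parameters of arbitrary sign. These results concern convergence only, and they do not show that a smaller $\mu$ makes the algorithm faster.
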